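# Fairness in the Balanced Multi-Proposer-Multi-Responder Ultimatum Game with Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multi-Proposer-Multi-Responder Ultimatum Game with $n$ players in each role, a responder's expected share tends to $1/e\approx36.8\%$, which has been suggested as a threshold of fairness. The same fraction of the players stays unpaired. We ask what happens if they play again, with discount factor $\delta$, until everyone is paired. For every $n$ and $\delta$ we construct a symmetric Markov-perfect equilibrium with pure offers, whose offers are unique within a regular class. In it, the one vs. one game of a possible last pair influences communities of every size. For selfish players and $\delta\ge4/5$, the responder's payoff is $(1-n^{\ln\delta})/(e-\delta)$ up to an error $O(1-\delta)$, uniformly in $n$. Letting patience and size grow therefore gives $0\%$ or $58.2\%$, depending on the order of the limits. Patient responders gain from replay only once $n$ is of order $e^{1/(1-\delta)}$. For fixed $\delta>1/e$, outside a discrete set, the leading finite-size correction oscillates in $\ln n$.

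## Introduction

In the Ultimatum Game (UG) of Güth et al. [1], a selfish responder facing a single proposer gets nothing in equilibrium. Krakovská, Hanel and Broom [2] studied how this changes under competition on both sides. In their Multi-Proposer-Multi-Responder (MPMR) UG, proposers post offers, each responder approaches one proposer, and a lottery decides between responders who made the same choice. In a large community with equally many players in each role, the offer is $1/(e-1)\approx58.2\%$ and the responder expects $1/e\approx36.8\%$. They suggest that people may carry this expectation into the one vs. one game as a standard of fairness.

The two numbers differ because the players who miss each other leave empty-handed, although they could still form pairs. In this paper we let them try again. Since every responder is then eventually paired, one might expect a patient responder to receive about $58.2\%$. We show that, for very patient players, this requires an astronomically large community.

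The one-shot game is known in economics as directed search. It goes back to Peters [3], and its symmetric equilibrium was computed by Burdett, Shi and Wright [4]. Galenianos and Kircher [5] proved existence with pure offers in more general static markets, and Kim and Camera [6] proved uniqueness of the symmetric equilibrium. The closest dynamic model is that of Peters [7], who follows posted prices outside a steady state in a large market. Our limits for fixed $\delta$ and $n\to\infty$ are what a calculation of that kind gives. Camera and Kim [8] study the prices that can be sustained when directed search is repeated. Finite markets that shrink as pairs leave were studied by Rubinstein and Wolinsky [9], with pairwise bargaining in place of posted offers.

We know of no earlier solution of the finite posted-offer game with replay for arbitrary $n$. The static theorems do not cover it, because each player's choice changes the number of players left, and with it everyone's outside option. We reduce the equilibrium to a Markov chain on community sizes. The chain resembles those in the leader election algorithms of Janson, Lavault and Louchard [10] and in the group Russian roulette of van de Brug, Kager and Meester [11], where periodicity in $\ln n$ is known. We borrow an induction over scales from [10] and a coupling from [11]. In [11] the oscillation is shown to be nonzero by a computer calculation, whereas we use analyticity in $\delta$.

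We first define the game and solve the case of two pairs. We then derive the equilibrium for $n$ pairs, describe its asymptotics and discuss the consequences for fairness. The theorems and their proofs are in the Supplementary Information at the end.

## The Model

A round with $n$ proposers and $n$ responders is played as in [2]. The proposers simultaneously announce offers in $[0,1]$. Each responder then independently selects one proposer or rejects all offers. A selected proposer is paired with one of her applicants, drawn uniformly. If her offer was $s$, she receives $1-s$, the responder receives $s$, and both leave.

The remaining players, again equal in number, play the next round. Payoffs are discounted by $\delta\in(0,1)$ per round, and we write
$$\rho=\ln(1/\delta).$$

If a single pair remains, it settles at once on an offer $\theta$. The main case is $\theta=0$, the subgame-perfect outcome when one proposer makes all the offers to one selfish responder. We allow any $\theta\in[0,3/8]$, to represent a fairness norm that operates only face to face. This range contains both thresholds proposed in [2], $31.8\%$ and $36.8\%$.

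We call a subgame-perfect equilibrium *regular* if the following hold whenever $n\ge2$ pairs remain.

1. Play depends only on $n$ and on the current offers.
2. All proposers make the same offer $s_n\in(0,1)$.
3. The responders use a common mixed strategy that gives equal probabilities to equal offers.
4. If one proposer offers $t$ in a neighbourhood of $s_n$ and the others offer $s_n$, nobody rejects, and the probability $p(t)$ of selecting that proposer is continuous in $t$.

The one-shot solution in [2] has these properties. We write $v_n$ and $u_n$ for the expected payoffs of a responder and a proposer, so $v_1=\theta$ and $u_1=1-\theta$. We also put
$$A_n=\Big(1-\frac1n\Big)^{n-1},\quad B_n=\Big(1-\frac1n\Big)^n,\quad \sigma_n=\frac{B_n}{1-A_n},\quad \alpha_n=(1-B_n)\sigma_n$$
for $n\ge2$, and $B_1=0$. In the one-shot game, $B_n$ is the probability of staying unpaired, $\sigma_n$ is the equilibrium offer and $\alpha_n$ is the responder's payoff [2, 4].

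## Two Proposers and Two Responders

If nobody rejects, a player who stays unpaired belongs to the last pair. The outside options are therefore $\delta\theta$ and $\delta(1-\theta)$, and the round is a one-shot game over the remaining amount $1-\delta$. Since $\sigma_2=1/2$ and $\alpha_2=3/8$,
$$s_2=\delta\theta+\tfrac12(1-\delta),\qquad v_2=\delta\theta+\tfrac38(1-\delta).$$
For $\theta=0$ and $\delta=0.95$, replay lowers the offer from $50\%$ to $2.5\%$. A proposer has little reason to compete, since losing makes her a monopolist in the next round.

## $n$ Proposers and $n$ Responders

Fix $n\ge2$ and suppose that nobody rejects. Let $N_i$ be the number of responders who select proposer $i$, and put $N=N_1$ and $X=\max(N-1,0)$. The number of pairs left is
$$J=\sum_i\mathbf 1_{\{N_i=0\}}=\sum_i\max(N_i-1,0).$$
Let $\mathbb E$ denote expectation under uniform choices, and $\mathbb E_k$ expectation given $N=k$. Then $\mathbb EX=B_n$ and $\mathbb EX^2=1-1/n-B_n=(1-1/n)(1-A_n)$.

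We define three probability distributions on $\{1,\dots,n-1\}$ through their action on sequences $f=(f_m)$:
$$P_nf=\frac{\mathbb E[Xf_J]}{\mathbb EX},\qquad \hat P_nf=\frac{\mathbb E[X^2f_J]}{\mathbb EX^2},\qquad Q_n=B_nP_n+(1-B_n)\hat P_n .$$
By symmetry, $P_nf=\mathbb E[Jf_J]/(nB_n)$. Thus $P_n$ is the law of $J$ given that a specified player, in either role, stays unpaired. The gain from pairing now instead of being left over is
$$S_n=1-\delta P_n(u+v).$$

### Responders' Strategy

Let proposer 1 offer $t$ and the others offer $s$. Suppose each responder selects proposer 1 with probability $p$, and otherwise selects uniformly among the others. Then $N=k$ with probability $\beta_k(p)=\binom nkp^k(1-p)^{n-k}$, and the law of the choices given $N=k$ does not depend on $p$. Write $R_1$ and $R_0$ for a responder's expected payoffs from selecting proposer 1 and from selecting another proposer. Put
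$$d_m=s-\delta v_m,\qquad \psi=\frac1{n-1}\sum_{i\ne1}\frac{N_i}{N_i+1}.$$

When $k\ge1$ responders select proposer 1, together they get $ks+(t-s)-(k-1)d_J$. If one of them switched to a random other proposer, she would stay unpaired with probability $\psi$. She would get $s-\psi d_J$ if $k\ge2$, and $s-\psi d_{J+1}$ if $k=1$. Summing the gains from not switching gives
$$np\,(R_1-R_0)=\sum_{k\ge1}\beta_k(p)\,(t-s-\gamma_k),\tag{1}$$
where
$$\gamma_1=-\mathbb E_1[\psi d_{J+1}],\qquad \gamma_k=\mathbb E_k[(k-1-k\psi)d_J]\quad(k\ge2).$$

### Proposers' Strategy

Proposer 1 earns $(1-\beta_0(p))(1-t)+\beta_0(p)\,\delta P_nu$. Put
$$\gamma_0=1-s-\delta P_nu=S_n-P_nd.$$
In an equilibrium of the responders, $p=0$ or $R_1\ge R_0$. By (1), her payoff is then at most
$$F(p)=1-s-\sum_{k=0}^n\beta_k(p)\gamma_k,\tag{2}$$
with equality if $R_1=R_0$.

In a regular equilibrium $p(s)=1/n$, and $R_1=R_0$ for $t$ near $s$. Equation (1) then determines $t$ from $p$. So $p(t)$ is continuous and injective, and its values cover a neighbourhood of $1/n$. Hence $F'(1/n)=0$, that is,
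$$B_n\gamma_0=\sum_{k\ge2}(k-1)\beta_k(1/n)\gamma_k=\mathbb E[(X^2-XN\psi)d_J].\tag{3}$$

To simplify this, move one responder from proposer 1 to proposer $i$. The probability of the vector $(N_1,\dots,N_n)$ is multiplied by $N_1/(N_i+1)$, and $J$ is unchanged if $N_1\ge2$ and $N_i\ge1$. Therefore
$$\mathbb E\Big[XN\frac{N_i}{N_i+1}d_J\Big]=\mathbb E[N_1\max(N_i-1,0)\,d_J]=\mathbb E[N_iXd_J].$$
On $\{X>0\}$ we have $\sum_{i\neq1}N_i=n-1-X$. The right side of (3) thus equals
$$\frac n{n-1}\mathbb E[X^2d_J]-\mathbb E[Xd_J]=(1-A_n)\hat P_nd-B_nP_nd .$$
So (3) is equivalent to $\hat P_nd=\sigma_nS_n$, and every regular equilibrium satisfies
$$\begin{aligned}
s_n&=\sigma_nS_n+\delta\hat P_nv,\\
v_n&=(1-B_n)s_n+\delta B_nP_nv,\\
u_n&=(1-B_n)(1-s_n)+\delta B_nP_nu .
\end{aligned}\tag{4}$$
These equations determine all offers and payoffs recursively. For example, $s_3=(1-\delta)(32+11\delta)/60$ when $\theta=0$.

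So far we have used only a first-order condition. Theorem 1 shows that (4) is an equilibrium for all $n$ and $\delta$: no responder prefers to wait, and no proposer gains from a deviation of any size.

Adding the last two equations gives $u_n+v_n=1-B_nS_n$. Hence $S_n=(1-\delta)T_n$, where
$$T_1=1,\qquad T_n=1+\delta P_n(BT).\tag{5}$$
Put $c_1=\theta$ and $c_n=\alpha_nT_n$ for $n\geq2$, and let $Q_1$ be the point mass at 1. Then
$$v_n=(1-\delta)c_n+\delta Q_nv\qquad(n\ge1).\tag{6}$$
Thus $v_n$ is the discounted average of $c$ along a Markov chain that starts at $n$ and has transition laws $Q_m$.

Each step of this chain divides the size by about $e$, so the last pair is reached after about $\ln n$ steps. Its weight should therefore be about $\delta^{\ln n}=n^{-\rho}$. Theorem 2 confirms this: uniformly in $n$, $\theta\in[0,3/8]$ and $\delta\in[4/5,1)$,
$$v_n=\theta\,n^{-\rho}+\frac{1-n^{-\rho}}{e-\delta}+O\big((1-\delta)n^{-\rho}\big).\tag{7}$$
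The offer $s_n$ differs from $v_n$ by less than $1-\delta$.

For fixed $\delta>1/e$, Theorem 3 gives the finer expansion
$$v_n=\frac1{e-\delta}-n^{-\rho}\big(\Phi_\delta(\ln n)+o(1)\big),\tag{8}$$
where $\Phi_\delta$ is positive and has period one. It is non-constant for all $\delta$ outside a discrete set.

## Discussion

Take $\theta=0$. If $n\to\infty$ first, the responder's payoff is $1/(e-\delta)$, which rises with patience from $36.8\%$ to $58.2\%$. If $\delta\to1$ first, the payoff is zero in a community of any size, as in the classical UG. Between these extremes, (7) gives
$$s_n,\ v_n\to\frac{1-e^{-x}}{e-1}\qquad\text{when }\delta\to1\text{ and }(1-\delta)\ln n\to x .$$
Every share between $0\%$ and $58.2\%$ is therefore a limit of equilibrium shares in large, patient communities.

The large-market value is approached very slowly. For $\delta=0.95$ it is $56.6\%$, while the main term of (7) is about $13\%$ for $n=150$ and $29\%$ for $n=10^6$. The one-shot share $1/e$ is recovered at $x=1$. Corollary 1 shows that the size at which patient responders begin to gain from replay is $e^{1/(1-\delta)}$, up to a constant factor. In smaller communities they are better off if nobody gets a second chance.

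The hypothesis of [2] is that the community shapes behaviour in pairs. Equation (7) shows an influence in the other direction. A norm $\theta$ that binds at most one pair enters the payoff of every responder with weight about $n^{-\rho}$. For fixed $n$ and $\delta\to1$, all equilibrium offers tend to $\theta$. In this limit, each threshold in $[0,3/8]$ is confirmed by the experience of a community whose last pair follows it.

## Conclusions

We solved the balanced MPMR UG with replay within the class of regular equilibria. For patient players, the division is governed by $(1-\delta)\ln n$ and by the split of the last pair. We have not treated unequal numbers of proposers and responders, norms above $3/8$, or equilibria that are not regular. We also do not know whether $\Phi_\delta$ is constant for any $\delta$.

## Supplementary Information

### Existence of the Equilibrium

We begin with three lemmas. The first collects estimates on the coefficients. Let $h_n$ be the mean of $1/m$ under $P_n$, so that
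$$h_n=\frac{\Pr(J\ge1)}{nB_n}=\frac{1-n!/n^n}{nB_n}.$$

**Lemma 1.**

(a) *The sequence $B_n+1/(2en)$, $n\geq1$, is non-decreasing with limit $1/e$. In particular $B_n$ increases.*

(b) *For $n\ge2$, $1/e\le\alpha_n\le e^{-1+1/(9n)}$ and $\alpha_n<1/e+0.014$. Moreover $\alpha_2<\alpha_3$, and $\ln(\alpha_n/\alpha_{n+1})\le 1/(9n(n+1))$ for $n\ge3$.*

(c) *For $n\ge2$, $h_n\ge2/n$. For $n\ge3$, $h_n-h_{n+1}\ge1.4/(n(n+1))$.*

*Proof.* Regard $A$, $B$ and $\alpha$ as analytic functions of $x=1/n\in[0,1)$. All three equal $1/e$ at $0$, and
$$a:=\frac{A'}A=\sum_{k\ge1}\frac{x^{k-1}}{k+1},\qquad b:=-\frac{B'}B=\sum_{k\ge1}\frac{k\,x^{k-1}}{k+1}.$$

(a) We have $-B'=A(1-x)b\ge A/2\ge1/(2e)$, and $B\to0$ as $x\to1$.

(b) The series
$$\ln\frac{A+B}2+1=\sum_{k\ge1}\Big(\frac1{k(k+1)}-\frac1{k2^k}\Big)x^k$$
has non-negative coefficients. So $A+B$ increases in $x$ and is at least $2/e$. It follows that $A_n+2B_n\ge1$: there is equality for $n=2$, and for $n\geq 3$ we use $2/e+8/27>1$. Hence $\sigma_n\ge1/2$ and
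$$\alpha_n=B_n+\sigma_n(A_n-B_n)\ge(A_n+B_n)/2\ge1/e.$$

For the upper bounds put $\ell(y)=y/(1-y)$. Then
$$(\ln\alpha)'=a\,\big(\ell(A)+\ell(B)-1\big)-(b-a)\big(1-\ell(B)\big).$$
The sum $\ell(A)+\ell(B)$ increases in $x$, because $A'\ge-B'\geq0$ and $\ell'(A)\ge\ell'(B)$. For $x\le1/3$ the first bracket is therefore at most $4/5+8/19-1<2/9$. Also $b-a\ge a-1/2\ge0$ and $1-\ell(B)\geq1-\ell(1/e)>2/9$. Thus $(\ln\alpha)'\le1/9$ on $[0,1/3]$.

Integration gives the claims for $n\ge3$, since $e^{-26/27}<1/e+0.014$. Finally, $\alpha_2=3/8<152/405=\alpha_3$.

(c) We have $h_2=1$, and $nh_n\ge7e/9>2$ for $n\ge3$. Next, $h_3-h_4=7/8-58/81>1.4/12$. For $n\ge4$, the sequence $(n+1)!/n^n$ decreases from $15/32$. Using $h_{n+1}\le1/((n+1)B_n)$ we get
$$n(n+1)(h_n-h_{n+1})\ge\frac{1-(n+1)!/n^n}{B_n}\ge\frac{17e}{32}>1.4.\qquad\square$$

The second lemma describes the transition laws. We write $\preceq$ for stochastic order, and $W_n$ for the set of integers $m\geq1$ with $|m-n/e|\le n^{2/3}$.

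**Lemma 2.**

(a) *For $n\ge2$, $P_n\preceq P_{n+1}$, $Q_n\preceq Q_{n+1}$ and $P_n\preceq Q_n$.*

(b) *The means of $P_n$ and $Q_n$ each have the form $n/e+\mathrm{const}+O(1/n)$. The laws $P_n$, $P_{n+1}$, $Q_n$ and $Q_{n+1}$ give mass $O(n^{-3})$ to the complement of $W_n$.*

*Proof.* (a) Let $Z(j,m)$ be the number of empty boxes after $j$ balls are thrown uniformly into $m$ boxes. Then $Z(j,m)\preceq Z(j+1,m+1)$, by the coupling of [11]. Indeed, after its first ball the larger system has $m$ empty boxes. Whenever both systems have $z$ empty boxes, the next ball fills one with probability $z/(m+1)$ in the larger system and $z/m$ in the smaller, so the order can be maintained.

Given $N=k\ge1$, the variable $J$ has the law of $Z(n-k,n-1)$, which is thus stochastically increasing in both $k$ and $n$. Put $\mu_n=n(1-B_n)$. The laws $P_n$ and $Q_n$ are mixtures of these conditional laws over $2\le k\le n$, with weights proportional to
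$$\beta_k(1/n)(k-1)\qquad\text{and}\qquad\beta_k(1/n)(k-1)(k-1/\mu_n),$$
respectively. It suffices to show that the likelihood ratios of the weights are non-decreasing in $k$. This is immediate for $P_n\preceq Q_n$, and for $n=2$.

For $n\ge3$, consider the weight of $k$ for $Q_{n+1}$ divided by its weight for $Q_n$. Passing from $k$ to $k+1\le n$ multiplies this ratio by
$$\frac{(n+1-k)(n-1)}{(n-k)n}\cdot\Big(1-\frac{\mu_{n+1}-\mu_n}{(k\mu_{n+1}-1)((k+1)\mu_n-1)}\Big).$$
The first factor is at least $(1-(n-1)^{-2})^{-1}$. Since $\mu_{n+1}-\mu_n\le1$ and $\mu_m\ge m/2$, the second is at least $1-(n-1)^{-2}$. For $P$ only the first factor occurs.

(b) Conditioning on $N=0$ shows that $P_n$ has mean $1+(n-2)B_{n-1}$.

The normalised weights of $Q_n$ agree, up to factors $1+O(1/n)$, with those proportional to $\beta_k(1/n)k(k-1)$. The latter amount to conditioning two specified responders to select proposer 1. Under this conditioning, $J$ has mean $nA_n$ and $N-2$ has mean at most 1. Since $0\le\mathbb E_kJ-\mathbb E_2J\le k-2$, the mean of $Q_n$ is $nA_n+O(1/n)$. Expanding in $1/n$ gives the stated form of both means.

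Changing one responder's choice changes $J$ by at most 1. The bounded differences inequality [12] therefore gives $\Pr(|J-nB_n|\ge y)\le2e^{-2y^2/n}$. The densities of $P_n$ and $Q_n$ with respect to the law of $J$ are $O(n^2)$, and the tail bound follows. $\square$

The third lemma contains the two inequalities on which the equilibrium rests. The second says that a responder's gain over her outside option exceeds one third of $S_n$. It holds essentially because $e<3$.

**Lemma 3.** *For $\delta\in(0,1)$, $\theta\in[0,3/8]$ and $n\ge2$, the solution of (4) satisfies*
$$v_n\ge\delta v_m\quad(1\le m\le n),\qquad v_n-\delta P_nv>S_n/3>0 .$$

*Proof.* By induction in (5), using Lemmas 1(a) and 2(a), the sequence $T_n$ is non-decreasing and $1\le T_n\le e/(e-\delta)$. In particular $S_n>0$. By (6), all $v_m$ are non-negative and $v_n\ge S_n/e$.

Suppose that $c_m\le c_{m'}+\varepsilon$ whenever $m\le m'\le n$. The chains in (6) started at $m$ and $m'$ can be coupled so that they stay ordered, and so $v_m\le v_{m'}+\varepsilon$. Using also $P_n\preceq Q_n$, we obtain
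$$\begin{aligned}v_n-\delta v_m&\ge(1-\delta)S_n/e-\delta\varepsilon,\\ v_n-\delta P_nv=\alpha_nS_n+\delta(Q_n-P_n)v&\ge S_n/e-\delta\varepsilon.\end{aligned}\tag{9}$$

If $\delta\le2/3$, Lemma 1(b) and $\theta\le3/8$ allow $\varepsilon=0.014\,T_n$. Then $\delta\varepsilon\le0.028\,S_n$. Both claims follow from (9), since $1/(3e)>0.028$ and $1/e-0.028>1/3$.

If $\delta>2/3$, we show that $c$ is non-decreasing, so that (9) holds with $\varepsilon=0$. We have $c_1\le3/8=c_2<c_3$. The sequence $B_jT_j+1/(2ej)$ is non-decreasing in $j$, so Lemma 2(a) gives
$$T_{m+1}-T_m\ge\frac{\delta}{2e}(h_m-h_{m+1}).$$
Since $\delta(1-\delta/e)>1/2$, it follows for $m\ge3$ that
$$\ln\frac{T_{m+1}}{T_m}\ge\Big(1-\frac\delta e\Big)(T_{m+1}-T_m)\ge\frac{1.4}{4e\,m(m+1)}>\frac1{9m(m+1)}.$$
By Lemma 1(b), $c_{m+1}>c_m$. $\square$

**Theorem 1.** *For every $\delta\in(0,1)$ and $\theta\in[0,3/8]$, a regular equilibrium exists for any number of pairs. The offers and payoffs of every regular equilibrium are given by (4), and for $n\ge2$ they satisfy*
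$$v_n<s_n<1-u_n\le v_n+\frac{1-\delta}{e-1}.\tag{10}$$
*At the equilibrium offers, with continuation payoffs held fixed, uniform choice is an evolutionarily stable strategy of the responders.*

*Proof.* The necessity of (4) was shown in the main text. Conversely, define the offers and payoffs by (4). Fix $n\ge2$, drop the index $n$, and put $D=Pd$. Then $v-\delta Pv=(1-B)D$ and $s-v=BD$, so Lemma 3 gives
$$3(1-B)D>S,\qquad d_m\ge BD>0\quad(1\le m\le n).\tag{11}$$

*Signs of the coefficients.* By (11), $\gamma_1\le0$. On $\{N=k\}$ with $k\ge2$, the inequality $N_i/(N_i+1)\le N_i/2$ gives $\psi<1/2$. Hence $k-1-k\psi>0$ and $\gamma_k>0$. Equation (3) now gives $\gamma_0>0$.

For $k\ge3$, the number $\mathbb E_k\psi$ is the probability that a given responder stays unpaired when $n-k+1$ responders choose uniformly among $n-1$ proposers. It is at most $B_{n-1}\le B$. Using (11) twice,
$$\gamma_k\ge(k-1-kB)BD\ge(2-3B)BD>B(S-D)=B\gamma_0.\tag{12}$$

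We also have $1-u-s=B\gamma_0>0$ and $1-u-v=BS\le(1-\delta)/(e-1)$, which proves (10). Since $1-s=\gamma_0+\delta Pu$, induction on $n$ gives $s\in(0,1)$ and $u>0$.

*The responders.* After any vector of offers, the responders play a finite game in which an unpaired player receives $\delta v_m$ if $m$ pairs remain. By Nash's theorem [13], a finite game has an equilibrium invariant under all its symmetries. We select such an equilibrium, which ensures condition 3.

If some proposer offers $s$, selecting her is strictly better than rejecting. A responder who wins the lottery gets $s$, which exceeds every $\delta v_m$ with $m\le n$. One who loses faces the same number of remaining pairs as if she had rejected. So nobody rejects after a unilateral deviation, and (1) and (2) apply.

At $(t,p)=(s,1/n)$, the right side of (1) vanishes by symmetry. By (3), its derivative in $p$ is $-n^2B\gamma_0/(n-1)<0$. The implicit function theorem gives a continuous solution $p(t)$ of $R_1=R_0$ near $t=s$. We select this solution there, which ensures condition 4.

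*The proposers.* By (2), it suffices to prove $F(p)\le u$ on $[0,1]$. We have $u=1-s-B\gamma_0$, so with $y=p/(1-p)$,
$$u-F(p)=(1-p)^n\sum_{k=0}^n\binom nk(\gamma_k-B\gamma_0)\,y^k .$$
The coefficient of $y^0$ is positive and that of $y^1$ is negative. By (12), those of $y^k$ with $k\ge3$ are positive. Whatever the coefficient of $y^2$, there are exactly two sign changes.

By Descartes' rule of signs, the polynomial has at most two positive roots, counted with multiplicity. Since $F(1/n)=u$ and $F'(1/n)=0$, it has a double root at $y=1/(n-1)$. It therefore never changes sign on $(0,\infty)$, and $F\le u$ on $[0,1]$.

No player gains by deviating in a single round. Payoffs are bounded and discounted, so the strategies are subgame-perfect.

*Evolutionary stability.* A mutant that sometimes rejects does strictly worse against uniform opponents. Any other mutant $q=(q_1,\dots,q_n)$ ties against them. Suppose that one opponent plays $q$ and the other $n-2$ choose uniformly. By symmetry, the payoff from selecting proposer $i$ has the form $\kappa_0-\kappa q_i$.

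Summing the first-order effects of the $n-1$ opponents shows that the derivative of $R_1-R_0$ in $p$ at $(s,1/n)$ is $-n\kappa$. We saw that it is negative, so $\kappa>0$. Uniform choice thus beats a non-uniform $q$ by $\kappa(\sum_iq_i^2-1/n)>0$. This is evolutionary stability at level 1, as used in [2]. $\square$

### Large Communities

Write $\Delta f_m=f_{m+1}-f_m$, and let $K$ stand for $P$ or $Q$. For sequences with $f_m=O(m)$, Lemma 2 gives
$$\begin{aligned}|K_nf|&\le\max_{W_n}|f|+O(n^{-2}),\\ |K_{n+1}f-K_nf|&\le\big(e^{-1}+O(1/n)\big)\max_{W_n}|\Delta f|+O(n^{-2}).\end{aligned}\tag{13}$$
For the second line, couple the two laws monotonically. The expected distance between the samples is then the difference of the means.

The following lemma turns such estimates into decay rates, in the manner of [10].

**Lemma 4.** *Let $a\ge0$, $b>0$ and $a\ne b$. Suppose that $0\le x_n\le Cn$ for all $n$, and that for $n>512$*
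$$x_n\le e^{-a}(1+C/n)\max_{m\in W_n}x_m+Cn^{-b}.$$
*Then $x_n\le C'n^{-\min(a,b)}$, where $C'$ depends only on $C$ and on upper bounds for $a$, $b$ and $1/|a-b|$.*

*Proof.* Put $r=\min(a,b)$ and $M_k=\max_{n\le2^k}n^rx_n$. For $n>512$ and $m\in W_n$, we have $m\le n/2$ and $(n/m)^r=e^r(1+O(n^{-1/3}))$. Hence, for $k\ge9$,
$$M_{k+1}\le\max\Big\{M_k,\ e^{r-a}\big(1+O(2^{-k/3})\big)M_k+O(2^{-k(b-r)})\Big\}.$$
If $a<b$, both error terms are summable. If $b<a$, the factor multiplying $M_k$ in the second entry is eventually below a constant smaller than one. In both cases $M_k$ is bounded. $\square$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge1$, $\delta\in[4/5,1)$ and $\theta\in[0,3/8]$, every regular equilibrium satisfies*
$$\Big|v_n-\theta n^{-\rho}-\frac{1-n^{-\rho}}{e-\delta}\Big|\le C(1-\delta)\,n^{-\rho}.$$

*Proof.* All implied constants in this proof are absolute. Put $T_\infty=e/(e-\delta)=1+\delta T_\infty/e$. From (5) and (13),
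$$|T_n-T_\infty|\le\frac{|\delta|}e\max_{W_n}|T-T_\infty|+O(1/n).\tag{14}$$
Lemma 4 with $a=1$ and $b=1/3$ gives $T_n=T_\infty+O(n^{-1/3})$. Hence $c_n=1/(e-\delta)+O(n^{-1/3})$.

The function $g(z)=\theta z^{-\rho}+(1-z^{-\rho})/(e-\delta)$ satisfies
$$g(z)=\frac{1-\delta}{e-\delta}+\delta g(z/e),\qquad |g'(z)|\le\frac{2(1-\delta)}z\quad(z\ge1).$$
Put $x_n=|v_n-g(n)|/(1-\delta)$. Since $0\le c_m\le1$, induction in (6) gives $|v_n-\theta|\le(1-\delta)(n-1)$. As $g(1)=\theta$, we have $x_n=O(n)$. Subtracting the equation for $g$ from (6) yields, for $n>512$,
$$x_n\le\delta Q_nx+\Big|c_n-\frac1{e-\delta}\Big|+\frac{Q_n|g-g(n/e)|}{1-\delta}\le e^{-\rho}\max_{W_n}x+O(n^{-1/3}).$$
Now apply Lemma 4 with $a=\rho<1/4$ and $b=1/3$. $\square$

**Corollary 1.** *Let $\theta=0$. There is a constant $C_1$ such that, for all $\delta$ sufficiently close to 1 and all $n\ge2$,*
$$v_n<\alpha_n\ \text{ if }\ \ln n\le\frac1{1-\delta}-C_1,\qquad v_n>\alpha_n\ \text{ if }\ \ln n\ge\frac1{1-\delta}+C_1 .$$

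*Proof.* By Theorem 2,
$$v_n-\frac1e=\frac{e^{-1}-n^{-\rho}}{e-1}+O(\rho).$$
The main term increases in $n$. At $\ln n=1/\rho\pm C_0$ it equals $\pm C_0\rho\,(1+o(1))/(e(e-1))$ as $\rho\to0$, which dominates the error when $C_0$ is large. By Lemma 1(b), $\alpha_n\ge1/e$ for all $n\geq2$, and $\alpha_n=1/e+O(\rho)$ when $\ln n\ge1/\rho$. Finally, $1/\rho=1/(1-\delta)+O(1)$. $\square$

We finish with the behaviour at a fixed discount factor.

**Theorem 3.** *Fix $\theta\in[0,3/8]$. For every $\delta\in(0,1)$, regular equilibria satisfy $v_n\to1/(e-\delta)$ and $s_n\to1/(e-1)$. Moreover:*

(a) *If $\delta<1/e$, then $v_n=1/(e-\delta)+O(1/n)$.*

(b) *If $\delta>1/e$, then (8) holds with a continuous, strictly positive function $\Phi_\delta$ of period one.*

(c) *The set of $\delta$ for which $\Phi_\delta$ is constant has no accumulation point in $(1/e,1)$.*

*Proof.* Equations (5) and (6) define $T_n$, $c_n$ and $v_n$ as polynomials in $\delta$. We allow complex $\delta$ with $0<|\delta|<1$, and put $\rho=-\ln|\delta|$. The three sequences are bounded in $n$, locally uniformly in $\delta$.

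Lemma 4 applied to (14), now with $a=1+\rho$ and $b=1$, gives $T_n=T_\infty+O(1/n)$. Since $\Delta B_m=O(m^{-2})$, (5) and (13) also give
$$|\Delta T_n|\le e^{-2-\rho}(1+O(1/n))\max_{W_n}|\Delta T|+O(n^{-2}).$$
So $\Delta T_n=O(n^{-2})$. As $\alpha_n$ is analytic in $1/n$, we obtain, locally uniformly in $\delta$,
$$c_n=\frac1{e-\delta}+O(1/n),\qquad\Delta c_n=O(n^{-2}).$$

Put $Y_n=1/(e-\delta)-v_n$. Then
$$Y_n=(1-\delta)\Big(\frac1{e-\delta}-c_n\Big)+\delta Q_nY.\tag{15}$$
Lemma 4 gives $Y_n=O(n^{-\min(\rho,1)})$ if $\rho\ne1$, and $Y_n=O(n^{-1/2})$ if $\rho=1$. This proves (a) and the limit of $v_n$. The limit of $s_n$ follows from (4).

*Periodicity.* From now on $1/e<|\delta|<1$, and the upper bounds are locally uniform on this annulus. By (13) and (15),
$$|\Delta Y_n|\le e^{-1-\rho}(1+O(1/n))\max_{W_n}|\Delta Y|+O(n^{-2}),$$
so $\Delta Y_n=O(n^{-1-\rho})$. Extend $Y$ to real arguments by linear interpolation. It varies by $O(n^{-\rho-1/3})$ on $W_n$, and (15) becomes
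$$Y(z)=\delta\,Y(z/e)+O(z^{-1})+O(z^{-\rho-1/3}).$$
Successive terms of the sequence $\delta^{-k}Y(e^{k+\varphi})$, $k\in\mathbb N$, therefore differ by $O(e^{-k(1-\rho)}+e^{-k/3})$. Hence
$$G(\varphi,\delta)=\lim_{k\to\infty}\delta^{-k}Y(e^{k+\varphi})$$
exists locally uniformly. It is continuous in $\varphi\in\mathbb R$ and holomorphic in $\delta$, and $G(\varphi+1,\delta)=\delta G(\varphi,\delta)$. For $\delta\in(1/e,1)$, the function $\Phi_\delta(\varphi)=\delta^{-\varphi}G(\varphi,\delta)$ has period one and satisfies (8).

*Positivity.* Let $\delta\in(1/e,1)$. Since $T_m\le T_\infty$, Lemma 1(a) and (c) give, for $n\ge2$,
$$T_\infty-T_n\ge\delta T_\infty P_n(1/e-B)\ge\frac{\delta T_\infty h_n}{2e}\ge\frac{T_\infty}{e^2n}.$$
By Lemma 1(b) and $e^2<9$,
$$c_n\le\frac1{e-\delta}\exp\Big(\frac1{9n}-\frac1{e^2n}\Big)<\frac1{e-\delta}.$$
Also $c_1\le3/8<1/(e-\delta)$. So (15) gives $Y_n>0$ and $Y_n\ge\delta Q_nY$ for all $n$. For large $n$, Lemma 2(b) then yields
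$$n^\rho Y_n\ge\big(1-O(n^{-1/3})\big)\min_{m\le n/2}m^\rho Y_m .$$
The errors are summable over dyadic scales. Thus $n^\rho Y_n$ is bounded away from zero, and $\Phi_\delta>0$. This proves (b).

*Oscillation.* If $\Phi_\delta$ is constant, then
$$G(1/2,\delta)^2=\delta\,G(0,\delta)^2.$$
If this held on a set with an accumulation point in $(1/e,1)$, it would hold on the whole annulus by the identity theorem. By positivity, $G(0,\cdot)$ is not identically zero, so it has no zeros on some circle $|\delta|=r$ in the annulus. Along this circle the left side has even winding number about zero, and the right side has odd winding number. This contradiction proves (c). $\square$

## References

[1] W. Güth, R. Schmittberger and B. Schwarze, An experimental analysis of ultimatum bargaining, *J. Econ. Behav. Organ.* 3, 367–388 (1982).

[2] H. Krakovská, R. Hanel and M. Broom, Fairness in Multi-Proposer-Multi-Responder Ultimatum Game, arXiv:2408.02410 (2024).

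[3] M. Peters, Bertrand equilibrium with capacity constraints and restricted mobility, *Econometrica* 52, 1117–1127 (1984).

[4] K. Burdett, S. Shi and R. Wright, Pricing and matching with frictions, *J. Polit. Econ.* 109, 1060–1085 (2001).

[5] M. Galenianos and P. Kircher, On the game-theoretic foundations of competitive search equilibrium, *Int. Econ. Rev.* 53, 1–21 (2012).

[6] J. Kim and G. Camera, Uniqueness of equilibrium in directed search models, *J. Econ. Theory* 151, 248–267 (2014).

[7] M. Peters, Ex ante price offers in matching games: non-steady states, *Econometrica* 59, 1425–1454 (1991).

[8] G. Camera and J. Kim, Dynamic directed search, *Econ. Theory* 62, 131–154 (2016).

[9] A. Rubinstein and A. Wolinsky, Decentralized trading, strategic behaviour and the Walrasian outcome, *Rev. Econ. Stud.* 57, 63–78 (1990).

[10] S. Janson, C. Lavault and G. Louchard, Convergence of some leader election algorithms, arXiv:0802.1389 (2008).

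[11] T. van de Brug, W. Kager and R. Meester, The asymptotics of group Russian roulette, arXiv:1507.03805 (2015).

[12] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press, 148–188 (1989).

[13] J. Nash, Non-cooperative games, *Ann. Math.* 54, 286–295 (1951).
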